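\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Tropical Sectors Trap Carlini-Wagner Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grindstaff et al.\ observed that the Carlini-Wagner attack fails on roughly half of the inputs of a network with a tropical last layer, and attributed this to oscillation of gradient descent. In this paper, we prove that the attack is confined to the tropical sector in which it starts, however small its steps are and however long it runs. For deep ReLU networks with a Gaussian feature layer and prototype weights, it fails asymptotically on a half-space through the class prototype. On Gaussian clusters its success rate tends to exactly $1/2$. We then show that the inputs on which it fails are not robust: every tropical layer can be fooled by changing two features. With $n$ input coordinates and $N$ features, this gives adversarial examples at distance $O(\sqrt{\log N/n})$ for every choice of tropical weights that separates two inputs. For prototype weights we find the exact asymptotic distance, attain it in one step, and show that a linear last layer is more robust by a factor of order at least $\sqrt{\min(N,n)/\log N}$.
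\end{abstract}
\maketitle

\section{Introduction}

Neural networks classify images accurately, yet a perturbation too small to see can change their predictions. The smallest such perturbation is hard to compute, so a defense is usually judged by running an attack against it. This test is misleading when the defense only spoils the gradients that the attack follows, a phenomenon known as \emph{gradient masking} \cite{Papernot,ACW}.

A \emph{tropical network} consists of a base model $Z:\R^n\to\R^N$ and weights $w_1,\dots,w_K\in\R^N$. It assigns an input $x$ to the class whose weight is nearest to $Z(x)$ in the tropical metric. Given an input $x_0$, the Carlini-Wagner attack \cite{CW} applies gradient descent to
\[
\|x-x_0\|_2^2+\lambda f(Z(x)),
\]
where $f$ is the margin of the correct class. Pasque et al.\ \cite{Pasque} proposed tropical networks as a defense, and illustrated in the plane how this attack can miss the optimal perturbation. Grindstaff, Lindberg, Schkoda, Sorea and Yoshida \cite{GLSSY} measured success rates of $42\%$ and $61\%$ against two tropical networks, compared with $97\%$ against a linear last layer. They suggested that gradient descent oscillates, and raised the rates with a modified gradient and random restarts. Two questions remained. On which inputs does the attack fail, and are those inputs robust?

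The aim of this paper is to answer both questions. We begin with two deterministic results. First, for all weights, the $\ell_1$- and $\ell_\infty$-distances from a feature vector to the decision boundary agree up to a factor of $4$ (Theorem~\ref{thm:two}). Second, if the features have nearly orthogonal gradients and the input is generic, a gradient attack never leaves the tropical sector in which it starts (Theorem~\ref{thm:trap}). One inequality between the weights then decides whether it succeeds.

We apply these results to base models $Z=W\varphi$. Here $\varphi$ is a deep ReLU network satisfying deterministic regularity conditions, $W$ is a Gaussian matrix, $N\to\infty$ and $\log N=o(n)$. Inputs have bounded norm.

\begin{enumerate}
\item \emph{No tropical weights are robust.} For all weights that separate $x_0$ from another given input, there is an adversarial example at distance $O(\sqrt{\log N/n})$. The distance remains $o(1)$ after any small change of the other layers (Theorem~\ref{thm:all}).
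\item \emph{The attack fails on a half-space.} Let $w_c=Wp_c$ for prototypes $p_c$. Let $y$ be the correct class, $c_*$ the runner-up, and $\psi$ the angle between $\varphi(x_0)-p_y$ and $p_y-p_{c_*}$. With the standard normal distribution function $\Phi$, the Carlini-Wagner attack fails with probability
\[
\Phi\big(2\sqrt{\log N}\,\cot\psi\big)+o(1)
\]
(Theorem~\ref{thm:main}). On Gaussian clusters this tends to $1/2$ (Corollary~\ref{cor:half}). Projected gradient descent and the iterated sign method fail on the same inputs.
\item \emph{The tropical layer lowers robustness.} For these weights we determine the distance to the nearest adversarial example up to a factor $1+o(1)$, and attain it in one step. A linear layer on the same features makes the same prediction and is robust at a radius larger by an unbounded factor (Theorem~\ref{thm:main}).
\end{enumerate}

For random networks with a linear output, gradient attacks are known to succeed \cite{DS,BCGT,BBC,MW,DM}. Our results show that changing only the last layer destroys this guarantee, although small adversarial perturbations persist. Gradient masking has been demonstrated in many experiments \cite{ACW} and by purpose-built functions \cite{Goodfellow}. Here it is proved, with an exact failure rate, for an architecture that was proposed as a defense.

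Our experiments-free treatment has limits. We consider attacks that start at $x_0$ and whose steps are at most a constant fraction of the smallest adversarial perturbation. We do not treat Adam, random restarts, or the $\tanh$ substitution that enforces pixel constraints. We also do not claim that the small trained networks of \cite{GLSSY} satisfy our hypotheses.

\section{Background}

\subsection{Tropical networks}
For $u\in\R^N$ put $\|u\|_\tr=\max_i u_i-\min_i u_i$. This is a norm on the tropical projective torus $\R^N/\R\mathbf 1$. An unmarked $\|\cdot\|$ is the Euclidean or spectral norm. The tropical layer computes the distances
\[
d_c(z)=\|z-w_c\|_\tr,\qquad c\in[K],
\]
and the logits are $-d_c$. Our weights differ by a sign from those of \cite{Pasque,GLSSY}. We have $\nabla d_c(z)=e_i-e_j$, where $i\ne j$ index a largest and a smallest coordinate of $z-w_c$. Ties may be broken arbitrarily.

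\subsection{The Carlini-Wagner attack}
Fix a class $y$ and define the \emph{margin}
\[
f(z)=\min_{c\ne y}d_c(z)-d_y(z).
\]
We call $z$, or an input $x$ with $Z(x)=z$, \emph{adversarial} if $f(z)\le0$. The clean input $x_0$ has features $z_0=Z(x_0)$ with $f(z_0)>0$. The untargeted attack iterates
\begin{equation}\label{eq:cw}
x_{t+1}=x_t-\alpha_t\big(2(x_t-x_0)+\lambda_t\nabla(f\circ Z)(x_t)\big),\qquad 0\le\alpha_t\le\tfrac14,\quad\lambda_t\ge0,
\end{equation}
and \emph{succeeds} if some iterate is adversarial. The truncation of $f$ used in \cite{CW} has no effect before that time. Throughout, we write
\[
u^c=z_0-w_c,\qquad u=u^y,\qquad v^c=w_y-w_c.
\]

\section{Combinatorics of tropical sectors}

This section studies the margin in feature space. No assumption is made on the weights.

\begin{definition}
For $k\ne\ell$, the \emph{sector} $S_{k\ell}$ is the set of $z$ such that $z-w_y$ has a largest coordinate at $k$ and a smallest coordinate at $\ell$. Its \emph{height} against a class $c\ne y$ is
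\[
H_c(k,\ell)=v^c_k-v^c_\ell .
\]
The sector is \emph{safe} if all its heights are positive.
\end{definition}

For given $c,k,\ell$ we use the two nonnegative gaps
\[
h(z)=\max(z-w_c)-(z-w_c)_k,\qquad h'(z)=(z-w_c)_\ell-\min(z-w_c),
\]
and the function $F_{ck\ell}(z)=d_c(z)-(z-w_y)_k+(z-w_y)_\ell$.

\begin{lemma}\label{lem:height}
For every $z$,
\[
d_c(z)-d_y(z)\le F_{ck\ell}(z)=H_c(k,\ell)+h(z)+h'(z),
\]
with equality on $S_{k\ell}$. In particular, a safe sector contains no adversarial point.
\end{lemma}
\begin{proof}
We have $d_y(z)\ge(z-w_y)_k-(z-w_y)_\ell$, with equality on $S_{k\ell}$. The formula for $F_{ck\ell}$ follows from $z-w_c=(z-w_y)+v^c$.
\end{proof}

The part of $S_{k\ell}$ where $h=h'=0$ is an intersection of two translates of a full-dimensional cone, so it has interior points. On it $d_c-d_y$ is constant, and we call it a \emph{plateau}. Plateaus of height zero are the full-dimensional cells of degenerate bisectors described by Criado, Joswig and Santos \cite{CJS}. Safe sectors correspond to the facets that they assign to a site.

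We now show that the distance to the decision boundary is governed by the quantity
\begin{equation}\label{eq:M}
M=\min\{F_{ck\ell}(z_0):c\ne y,\ k\ne\ell,\ H_c(k,\ell)\le0\}.
\end{equation}
It is positive by Lemma~\ref{lem:height}, and sorting each $v^c$ computes it in time $O(KN\log N)$. For the certification of nearest prototype classifiers in $\ell_p$-metrics, see \cite{VH}.

\begin{theorem}\label{thm:two}
Every adversarial $z$ satisfies $\|z-z_0\|_\tr\ge M/2$. Conversely, there is an adversarial point $z_0+se_k-s'e_\ell$ with $s,s'\ge0$ and $s+s'=M$. Hence, for every $p\in[1,\infty]$, the $\ell_p$-distance from $z_0$ to the adversarial points lies in $[M/4,M]$.
\end{theorem}
\begin{proof}
Let $z\in S_{k\ell}$ and $d_c(z)\le d_y(z)$. By Lemma~\ref{lem:height}, $H_c(k,\ell)\le F_{ck\ell}(z)\le0$. The function $F_{ck\ell}$ is $2$-Lipschitz for the tropical norm, so $M\le F_{ck\ell}(z_0)\le2\|z-z_0\|_\tr$.

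Now let $(c,k,\ell)$ attain $M$. Since $H_c(k,\ell)\le0$, we have $h(z_0)+h'(z_0)\ge M$. We can therefore choose
\begin{equation}\label{eq:s}
0\le s\le h(z_0),\qquad 0\le s'\le h'(z_0),\qquad s+s'=M.
\end{equation}
Adding $se_k-s'e_\ell$ lowers $h$ by at least $s$ and $h'$ by at least $s'$. Thus $F_{ck\ell}\le0$ at the new point, which is adversarial. The last claim follows from $\|\cdot\|_\tr\le2\|\cdot\|_\infty$.
\end{proof}

For a linear layer the two extreme distances can differ by a factor of $N$. A linear layer can thus combine many weak features into one robust decision, and a tropical layer cannot.

Positive heights are common. In \cite{Pasque,GLSSY} the weights are interpreted as Fermat-Weber points of the classes, and this very condition centers the heights.

\begin{lemma}
Let $z$ be a random vector with a density and finite mean, and let $S_{k\ell}$ be its sector. If $w_y$ minimizes $w\mapsto\E\|z-w\|_\tr$, then $\E H_c(k,\ell)=0$ for every $c\neq y$. If $z$ is symmetric about $w_y$ and $v^c$ has distinct coordinates, then $\PP(H_c(k,\ell)>0)=1/2$.
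\end{lemma}
\begin{proof}
By dominated convergence, the objective has gradient $-\E(e_k-e_\ell)$ at $w_y$. At a minimizer this vanishes, and we pair it with $v^c$. For the second claim, reflection in $w_y$ exchanges $k$ and $\ell$.
\end{proof}

\begin{example}
Take $w_y=(1,2,0)$, $w_c=(0,0,0)$ and $z_0=(1,3,\frac14)$. Then $f(z_0)=\frac74$, and $z_0$ lies in $S_{21}$, which has height $1$. Gradient flow moves along $e_3-e_1$ and reaches the plateau at $(\frac58,3,\frac58)$, where $f=1$. On the other hand, $M=\frac52$ is attained at $(k,\ell)=(3,1)$, and $z_0+\frac74e_3-\frac34e_1$ lies on the bisector.
\end{example}

\section{Carlini-Wagner attacks}

We now pass to the input space. The results of this section are still deterministic.

\subsection{Gradient attacks}
Let $Z$ be continuously differentiable or a ReLU network, and let $\B$ be a closed ball centered at $x_0$. Let $\G_i$ be the convex hull of the gradients of $Z_i$ on $\B$. At a kink, back-propagation may give a ReLU any slope in $[0,1]$. For $x\in\B$, following the segment from $x_0$ to $x$ shows that
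\begin{equation}\label{eq:mvt}
Z_i(x)-Z_i(x_0)=\ip{g}{x-x_0}\quad\text{for some }g\in\G_i .
\end{equation}

\begin{definition}
The base model is \emph{$(\mu,r)$-incoherent} on $\B$ if $|\ip{g}{g'}-r\delta_{ij}|\le\mu r$ for all $i,j$ and all $g\in\G_i$, $g'\in\G_j$. A vector $q\in\R^n$ \emph{realizes} $\xi\in\R^N$ with accuracy $\mu$ and cost $\Lambda$ if
\[
\|q\|\le\Lambda\|\xi\|_1\qquad\text{and}\qquad|\ip gq-\xi_i|\le\mu\|\xi\|_1\quad\text{for all $i$ and all }g\in\G_i .
\]
\end{definition}

If $Z$ is $(\mu,r)$-incoherent with $\mu\le1$ and $g_i\in\G_i$, then $r^{-1}\sum_i\xi_ig_i$ realizes $\xi$ with accuracy $\mu$ and cost $2/\sqrt r$.

\begin{definition}\label{def:attack}
A \emph{gradient attack} with parameters $(\mu,\Lambda,\eta)$ is a sequence with
\[
x_{t+1}-x_0=\gamma_t(x_t-x_0)+q_t,\qquad\gamma_t\in[\tfrac12,1],
\]
that satisfies the following condition as long as $x_0,\dots,x_t\in\B$. With $z_t=Z(x_t)$, the step $q_t$ realizes, with accuracy $\mu$ and cost $\Lambda$, a vector
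\[
\xi_t=\sum_{c\ne y}\eta_{t,c}\big(\nabla d_y(z_t)-\nabla d_c(z_t)\big),\qquad\eta_{t,c}\ge0,\quad\|\xi_t\|_\infty\le\eta .
\]
It is a \emph{margin attack} if $\eta_{t,c}=0$ unless $c$ is a nearest wrong class at $z_t$.
\end{definition}

All coefficients may be chosen adaptively. For an incoherent base model, \eqref{eq:cw} is a margin attack with $\gamma_t=1-2\alpha_t$ and $\xi_t=-\alpha_t\lambda_tr\nabla f(z_t)$. So is projected gradient descent on $f$ \cite{Madry}, over any Euclidean ball around $x_0$ whose radius is at least the step length. Replacing $f$ by the negative cross-entropy gives a gradient attack, with $\eta_{t,c}$ proportional to the softmax probabilities.

\subsection{Reason for the apparent robustness}
A gradient attack tries to increase $d_y$ and to decrease $d_c$. The first effort pushes the same two coordinates $k,\ell$ outward at every step. The second is spread over the many extreme coordinates of $z-w_c$ and achieves little. Once $k$ and $\ell$ are also extreme for $z-w_c$, the two gradients cancel. The following conditions make this precise.

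Let $R=\max_cd_c(z_0)$ and $0<\theta\le1$. Let $T$ be the set of indices $i$ such that, for some $c\ne y$, the entry $u^c_i$ is within $\theta R$ of $\max u^c$ or of $\min u^c$.
\begin{enumerate}[label=(G\arabic*)]
\item The vector $u$ has a unique largest coordinate $k$ and a unique smallest coordinate $\ell$, and $u_\ell+\theta R<u_i<u_k-\theta R$ for all $i\in T$.
\item For each $c\ne y$, at least $40/\theta$ entries of $u^c$ are within $\theta R/10$ of $\max u^c$, and likewise for $\min u^c$.
\item There is $c_*\ne y$ with $d_c(z_0)\ge d_{c_*}(z_0)+3\theta R$ for all $c\notin\{y,c_*\}$.
\end{enumerate}

\begin{theorem}\label{thm:trap}
Assume \textup{(G1)} and \textup{(G2)}. Let $\mu\le\theta/80$ and $\eta\le\theta R/10$, and let $\B$ have radius at least $8\Lambda R$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every gradient attack satisfies $x_t\in\B$ and $z_t\in S_{k\ell}$ for all $t$. If this sector is safe, the attack never succeeds.
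\item Assume also \textup{(G3)}. Then every margin attack satisfies $f(z_t)\ge H_{c_*}(k,\ell)$ for all $t$.
\item Assume further that $Z$ is $(\mu,r)$-incoherent on $\B$, that $\Lambda\ge2/\sqrt r$, and that $H_{c_*}(k,\ell)\le0$. Then \eqref{eq:cw}, with constant $\lambda\ge16R/r$ and constant $\alpha$ satisfying $0<\alpha\lambda\le\theta R/(20r)$, succeeds within $8R/(\alpha\lambda r)$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) and (b) we measure features in units of $R$, so that $R=1$. Put $\eps=\theta/10$. Starting from zero, define
\[
\Delta_{t+1}=\gamma_t\Delta_t+\xi_t,\qquad L_{t+1}=\gamma_tL_t+\|\xi_t\|_1 .
\]
Then $\|\Delta_t\|_1\le L_t$. Write $a_t=\Delta_t(k)$ and $b_t=-\Delta_t(\ell)$. We prove by induction that
\begin{enumerate}[label=(I\arabic*)]
\item $0\le a_t,b_t\le2$ and $L_t\le2(a_t+b_t)$;
\item for $i\notin\{k,\ell\}$ we have $|\Delta_t(i)|\le5\eps$, and $\Delta_t(i)=0$ unless $i\in T$;
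\item $a_t\ge\theta b_t/8$ and $b_t\ge\theta a_t/8$.
\end{enumerate}
These hold for $t=0$. Suppose that they hold up to time $t$. The quantities $x_t-x_0$, $\Delta_t$ and $L_t$ are combinations of the $q_s$, $\xi_s$ and $\|\xi_s\|_1$ with the same nonnegative coefficients. Hence $\|x_t-x_0\|\le\Lambda L_t\le8\Lambda$, so $x_t\in\B$. By \eqref{eq:mvt},
\begin{equation}\label{eq:err}
\|z_t-z_0-\Delta_t\|_\infty\le\mu L_t\le\eps .
\end{equation}
Each claim below has a mirror image that exchanges maxima and minima, and we prove only one of the two. Note that $k,\ell\notin T$ by (G1).

\emph{Step 1: the sector is unchanged.} For $i\in T$, conditions (G1) and (I2) and the bound \eqref{eq:err} give
\[
(z_t-w_y)_k-(z_t-w_y)_i>\theta-5\eps-2\eps>0.
\]
For $i\notin T\cup\{k\}$ we have $\Delta_t(i)\le0$, so the same difference is at least $u_k-u_i+a_t-2\mu L_t$. This is positive because
\[
2\mu L_t\le4\mu(a_t+b_t)\le4\mu(1+8/\theta)a_t\le a_t .
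\]
Together with the mirror statement, this gives $z_t\in S_{k\ell}$ and $\nabla d_y(z_t)=e_k-e_\ell$.

\emph{Step 2: the wrong classes come hardly any closer.} Fix $c\ne y$. By (G2), at least $4/\eps$ entries of $u^c$ are within $\eps$ of the maximum, and their indices lie in $T$. Since $\sum_{i\ne k,\ell}|\Delta_t(i)|\le L_t-a_t-b_t\le4$, one of these indices has $|\Delta_t(i)|\le\eps$. Therefore
\begin{equation}\label{eq:level}
\max(z_t-w_c)\ge\max u^c-3\eps .
\end{equation}
Write $\nabla d_c(z_t)=e_{i_c}-e_{j_c}$ and $h_c=\max u^c-u^c_k$, so that $\theta<h_c\le1$. By \eqref{eq:err} and \eqref{eq:level},
\[
u^c_{i_c}+\Delta_t(i_c)\ge\max u^c-4\eps .
\]
If $i_c=k$, this gives
\begin{equation}\label{eq:blocked}
a_t\ge h_c-4\eps\ge\theta/2 .
\end{equation}
If $i_c\ne k$, then $\Delta_t(i_c)\le5\eps$, so $u^c_{i_c}\ge\max u^c-9\eps$. Moreover $u^c_k+a_t-\eps\le(z_t-w_c)_{i_c}\le\max u^c+6\eps$. In this case we obtain
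\begin{equation}\label{eq:free}
i_c\in T,\qquad\Delta_t(i_c)\ge-4\eps,\qquad a_t\le h_c+7\eps .
\end{equation}
In particular $i_c\ne\ell$, and by symmetry $j_c\ne k$.

\emph{Step 3: the invariants persist.} We have $\xi_t=\sum_c\eta_{t,c}\big((e_k-e_{i_c})+(e_{j_c}-e_\ell)\big)$. Thus
\[
\xi_t(k)=\sum_{c:\,i_c\ne k}\eta_{t,c},\qquad-\xi_t(\ell)=\sum_{c:\,j_c\ne\ell}\eta_{t,c},\qquad\|\xi_t\|_1\le2\big(\xi_t(k)-\xi_t(\ell)\big).
\]
If $\xi_t(k)=0$, then $a_{t+1}\le a_t$. Otherwise \eqref{eq:free} gives
\begin{equation}\label{eq:cap}
a_{t+1}\le h_c+8\eps\le2\quad\text{for some $c$ with }\eta_{t,c}>0 .
\end{equation}
This proves (I1).

Let $i\notin\{k,\ell\}$. If $\xi_t(i)<0$, then $i=i_c$ for some $c$. By \eqref{eq:free}, $i\in T$ and $-5\eps\le\Delta_{t+1}(i)\le5\eps$. The case $\xi_t(i)>0$ is symmetric, and the case $\xi_t(i)=0$ is immediate. This proves (I2).

If $i_c=k$ for some $c$, then \eqref{eq:blocked} and $\gamma_t\ge\frac12$ give $a_{t+1}\ge\theta/4\ge\theta b_{t+1}/8$. Otherwise $\xi_t(k)\ge-\xi_t(\ell)$, and $a_{t+1}\ge\theta b_{t+1}/8$ follows from the same inequality at time $t$. This proves (I3). Part (a) now follows from Step 1 and Lemma~\ref{lem:height}.

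For (b), we show by induction that $c_*$ remains the unique nearest wrong class. If only $c_*$ was used before time $t$, then $a_t\le h_{c_*}+8\eps$ by \eqref{eq:cap}. With (I2) and \eqref{eq:err}, this gives $\max(z_t-w_{c_*})\le\max u^{c_*}+9\eps$. Hence $d_{c_*}(z_t)\le d_{c_*}(z_0)+18\eps$. On the other hand, \eqref{eq:level} gives $d_c(z_t)\ge d_c(z_0)-6\eps$ for all $c\neq y$. The initial gap is at least $30\eps$, so the claim follows, and Lemma~\ref{lem:height} gives (b).

For (c), return to the original units. Since $\|\xi_t\|_\infty\le2\alpha\lambda r\le\theta R/10$, parts (a) and (b) apply. If $(i_{c_*},j_{c_*})=(k,\ell)$ at time $t$, then $f(z_t)=H_{c_*}(k,\ell)\le0$. Otherwise $\xi_t(k)-\xi_t(\ell)\ge\alpha\lambda r$, and $a_t+b_t\le4R$ gives
\[
a_{t+1}+b_{t+1}\ge(1-2\alpha)(a_t+b_t)+\alpha\lambda r\ge a_t+b_t+\alpha\lambda r/2 .
\]
This can happen for at most $8R/(\alpha\lambda r)$ consecutive steps.
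\end{proof}

The theorem holds for arbitrarily small steps and arbitrarily many of them, so the obstruction that it describes is not oscillation. It also allows an accuracy $\mu$ that does not depend on $N$.

\subsection{Improved attack by choice of sector}
The remedy is to choose the sector from the weights. Let $(c,k,\ell)$ attain $M$ in \eqref{eq:M}, and choose $s,s'$ in \eqref{eq:s} with $|s-s'|$ minimal. Let $g_k,g_\ell$ be the gradients of $Z_k,Z_\ell$ at $x_0$. The \emph{two-feature attack} returns
\begin{equation}\label{eq:attack}
x^*=x_0+r^{-1}\big((s+\eps)g_k-(s'+\eps)g_\ell\big),\qquad\eps=\frac{2\mu M}{1-4\mu}.
\end{equation}

\begin{theorem}\label{thm:attack}
Let $Z$ be $(\mu,r)$-incoherent on the ball of radius $3M/\sqrt r$ around $x_0$, with $\mu\le1/8$. Then $x^*$ is adversarial and lies in this ball. No adversarial input is closer to $x_0$ than $\|x^*-x_0\|/10$.
\end{theorem}
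\begin{proof}
The step realizes $\xi=(s+\eps)e_k-(s'+\eps)e_\ell$, and $\|\xi\|_1=M/(1-4\mu)\le2M$. Its length is at most $\sqrt{(1+\mu)/r}\,\|\xi\|_1\le3M/\sqrt r$. By \eqref{eq:mvt},
\[
\|Z(x^*)-z_0-\xi\|_\infty\le\mu\|\xi\|_1=\eps/2 .
\]
Therefore $h(Z(x^*))\le h(z_0)-s$ and $h'(Z(x^*))\le h'(z_0)-s'$. Lemma~\ref{lem:height} gives $f(Z(x^*))\le0$.

For $x$ in the ball, \eqref{eq:mvt} also gives
\begin{equation}\label{eq:lip}
\|Z(x)-z_0\|_\tr\le\sqrt{(2+4\mu)r}\,\|x-x_0\| .
\end{equation}
By Theorem~\ref{thm:two}, every adversarial input is at distance at least $M/\sqrt{10r}$.
\end{proof}

\section{Deep ReLU networks}

We now verify the hypotheses of the previous section for $Z=W\varphi$. The map $\varphi$ is a composition of $L\ge0$ layers $x\mapsto\operatorname{ReLU}(A_\nu x+\beta_\nu)$, which may be convolutional. The matrix $W$ has $N$ independent standard Gaussian rows $W_i$. Let $J$ be the Jacobian of $\varphi$ at $x_0$, and put
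\[
r=\|J\|_F^2,\qquad\sigma=\sqrt{2\log N}.
\]

\begin{definition}
The network $\varphi$ is \emph{$C$-regular} at $x_0$ if the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item The depth and the norms $\|x_0\|,\|A_\nu\|,\|\beta_\nu\|$ are at most $C$, and each layer has at most $Cn$ neurons.
\item No preactivation at $x_0$ is zero. For each $\eps\ge n^{-1/4}$, at most $C\eps n$ of them have absolute value at most $\eps/\sqrt n$.
\item $r\ge n/C$.
\end{enumerate}
\end{definition}

The hidden weights need not be random. The Appendix shows that randomly initialized networks are regular.

From now on $C$ and $K$ are fixed, $N\to\infty$ and $\log N=o(n)$. The network $\varphi$ is $C$-regular at $x_0$, and neither depends on $W$. Implicit constants depend only on $C$ and $K$, and \emph{with high probability} means with probability $1-o(1)$ over $W$. Note that $r=\Theta(n)$.

We use three standard facts \cite{BLM,Vershynin}. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. The variance of a Lipschitz function $F$ of such a vector is at most $\E\|\nabla F\|^2$ (Poincar\'e's inequality). A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$.

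\subsection{Incoherence of the features}
A \emph{$\rho$-perturbation} of $Z$ changes each $A_\nu$ and $\beta_\nu$ by at most $\rho$ in norm, and each $W_i$ by at most $\rho\sqrt n$. It may depend on $W$. The next proof uses the layerwise decomposition of gradients from \cite{BBC}.

\begin{lemma}\label{lem:inc}
Let $\rho=o(1)$ and let $\B$ have radius $\rho$. With high probability the following hold uniformly over all $\rho$-perturbations of $Z$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The base model is $(o(1),r)$-incoherent on $\B$.
\item There is $\kappa=\Theta(n)$ such that, for all $\xi$ with at most $2K$ nonzero entries and all $g_i\in\G_i$, the vector $\kappa^{-1}\|\xi\|\sign(\sum_i\xi_ig_i)$ realizes $\xi$ with accuracy $o(1)$ and cost $O(n^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_\nu$ be the diagonal matrices of ReLU slopes at $x_0$, and put
\[
g_i^0=J^\top W_i=A_1^\top D_1\cdots A_L^\top D_LW_i,\qquad b_{\nu,i}=A_{\nu+1}^\top D_{\nu+1}\cdots A_L^\top D_LW_i .
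\]
Passing to a perturbed network and a point of $\B$ moves each vector of preactivations by $O(\rho)$. Let $\eps=\max\{\sqrt\rho,n^{-1/4}\}$. A neuron whose slope changes is either counted in (R2) or moves by more than $\eps/\sqrt n$. Hence at most $m=O(\eps n+\rho^2n/\eps^2)=o(n)$ slopes change.

Fix $\nu$, $i$ and a set $Q$ of at most $m$ neurons. The norm of the restriction of $b_{\nu,i}$ to $Q$ is an $O(1)$-Lipschitz function of $W_i$ with mean $O(\sqrt m)$. There are $e^{o(n)}$ choices of $(\nu,i,Q)$. With high probability all these norms are therefore $o(\sqrt n)$, and $\|W_i\|=O(\sqrt n)$ for all $i$.

Now replace the factors of $g_i^0$ by the new ones, one at a time from the left. Replacing $A_\nu$ or $W_i$ changes the product by $O(\rho\sqrt n)$. Replacing $D_\nu$ by $D'_\nu$ changes it by $O(\|(D'_\nu-D_\nu)b_{\nu,i}\|)=o(\sqrt n)$. Thus
\begin{equation}\label{eq:stable}
\|g-g_i^0\|=o(\sqrt n)\quad\text{for all $i$ and all }g\in\G_i .
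\end{equation}

For $p\in\{1,2\}$, the function $w\mapsto\|J^\top w\|_p$ is $O(n^{1/p-1/2})$-Lipschitz. Its Gaussian mean $\kappa_p$ is $\Theta(n^{1/p})$. Indeed, $\kappa_2=\sqrt r+O(1)$, and $\kappa_1=\sqrt{2/\pi}\sum_j\|Je_j\|\ge\sqrt{2/\pi}\,r/\|J\|$. For a unit vector $\xi$, the vector $W^\top\xi$ is standard Gaussian. The unit vectors with at most $2K+1$ nonzero entries have a net of any fixed mesh with $e^{O(\log N)}=e^{o(n)}$ points. A union bound over such nets gives, with high probability,
\begin{equation}\label{eq:sparse}
\Big\|\sum_i\xi_ig_i^0\Big\|_p=(1+o(1))\kappa_p\|\xi\|\quad\text{for all $\xi$ with at most $2K+1$ nonzero entries.}
\end{equation}
Polarization with $p=2$, together with \eqref{eq:stable}, proves (a).

For (b), take $\kappa=\kappa_1$ and $\|\xi\|=1$. Let $X=\sum_j\xi_jg_j$ and $g\in\G_i$. Convexity of the $\ell_1$-norm, \eqref{eq:stable} and \eqref{eq:sparse} give, for $|t|\le1$,
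\[
t\ip{g}{\sign X}\le\|X+tg\|_1-\|X\|_1\le\kappa\big(\|\xi+te_i\|-1+o(1)\big)\le\kappa\big(t\xi_i+t^2/2+o(1)\big).
\]
Let $t$ tend to zero slowly, with either sign. This gives $\ip{g}{\sign X}=\kappa(\xi_i+o(1))$. The cost is at most $\sqrt n/\kappa$.
\end{proof}

Our first conclusion allows the tropical layer to be trained in any way at all, and the other layers to be trained within a small neighborhood.

\begin{theorem}\label{thm:all}
Let $\rho=o(1)$, and let $x'$ be an input with $\|x'\|\le C$ that does not depend on $W$. With high probability the following holds for all $\rho$-perturbations of $Z$ and all weights $w_1,\dots,w_K$. If the network assigns $x_0$ to class $y$ and $x'$ to another class, then the two-feature attack finds an adversarial input at distance
\[
O\big(\rho+\sqrt{\log N/n}\big)
\]
from $x_0$.
\end{theorem}
\begin{proof}
With high probability $\|W(\varphi(x')-\varphi(x_0))\|_\infty=O(\sigma)$. A $\rho$-perturbation changes each feature at these two inputs by $O(\rho\sqrt n)$. Since $x'$ is adversarial, Theorem~\ref{thm:two} gives $M=O(\sigma+\rho\sqrt n)$. Hence $3M/\sqrt r=O(\rho+\sqrt{\log N/n})=o(1)$. Apply Lemma~\ref{lem:inc}, with a larger $\rho$ of this order, and then Theorem~\ref{thm:attack}.
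\end{proof}

\subsection{Prototype weights}
Now let $w_c=Wp_c$, where the \emph{prototypes} $p_c$ do not depend on $W$. For instance, $p_c$ may be the mean of $\varphi$ over class $c$, as in \cite{Snell}. Put
\[
U_c=\varphi(x_0)-p_c,\qquad U=U_y,\qquad V_c=p_y-p_c .
\]
We call the prototypes \emph{separated} if, for all $c\ne y$,
\[
\|U\|\ge1/C,\qquad\|U\|+1/C\le\|U_c\|\le C,\qquad\angle(U,U_c)\in[1/C,\pi-1/C].
\]
Then $\|V_c\|$ and $\sin\angle(U,V_c)$ are bounded away from zero. A class $c_*\neq y$ is the \emph{runner-up} if $\|U_c\|\ge\|U_{c_*}\|+1/C$ for all $c\notin\{y,c_*\}$. Define
\[
\delta_c=\min_{\tau\ge0}\|U-\tau V_c\|,\qquad D=\min_{c\ne y}\big(\|U_c\|-\delta_c\big).
\]
Both $\delta_c$ and $D$ are of order $1$.

Let $E$ be the span of the $U_c$, and let $\zeta_i$ be the projection of $W_i/\sigma$ onto $E$. The first part of the next lemma is a form of the classical limit shape of Gaussian samples \cite{Fisher}. We write $\widehat X=X/\|X\|$.

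\begin{lemma}\label{lem:shape}
For separated prototypes, the following hold with high probability.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $\max_i\|\zeta_i\|\le1+o(1)$. For fixed $\eps>0$ and $m$, every ball of radius $\eps$ centered in the unit ball of $E$ contains at least $m$ of the $\zeta_i$. In particular, $d_c(z_0)=(2+o(1))\sigma\|U_c\|$.
\item Conditions \textup{(G1)} and \textup{(G2)} hold with a constant $\theta>0$. So does \textup{(G3)} if there is a runner-up.
\item We have $M=(2+o(1))\sigma D$, and $s,s'=M/2+o(\sigma)$ in \eqref{eq:attack}.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\dim E\le K$, we have $\PP(\|\zeta_i\|>1+\eps)=N^{-(1+\eps)^2+o(1)}$. For $\eps<1$, a ball as in the statement contains a ball of radius $\eps/4$ on which the norm is at most $1-\eps/4$. The expected number of $\zeta_i$ in the latter is at least $N^{1-(1-\eps/4)^2-o(1)}$, which tends to infinity. A finite net of centers completes the proof.

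(b) By (a), $R=\Theta(\sigma)$. If $u^c_i$ is within $\theta R$ of an extreme of $u^c$, then $|\ip{\zeta_i}{\widehat U_c}|\ge1-O(\theta)-o(1)$. Hence $\zeta_i$ is within $O(\sqrt\theta)+o(1)$ of $\pm\widehat U_c$. For small $\theta$, the angle condition prevents this from holding both for $c=y$ and for some $c\ne y$. Ties have probability zero, so (G1) holds. Conditions (G2) and (G3) follow directly from (a).

(c) Fix $c$, let $\tau\geq0$ attain $\delta_c$, and put $e=(U-\tau V_c)/\delta_c$. Then $\ip e{V_c}\le0$ and $\ip eU=\delta_c$. If $H_c(k,\ell)\le0$, then
\begin{equation}\label{eq:dual}
u_k-u_\ell\le\ip{W_k-W_\ell}{U-\tau V_c}=\sigma\delta_c\ip{\zeta_k-\zeta_\ell}{e}\le(2+o(1))\sigma\delta_c .
\end{equation}
Conversely, choose $\zeta_k$ and $-\zeta_\ell$ within $\eps/2$ of $(1-\eps)e-\eps\widehat V_c$. Then $H_c(k,\ell)<0$ and $u_k-u_\ell\ge2\sigma(\delta_c-O(\eps))$. Since $F_{ck\ell}(z_0)=d_c(z_0)-(u_k-u_\ell)$, this proves the formula for $M$.

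For a triple attaining $M$, the bound \eqref{eq:dual} is an equality up to $o(\sigma)$. Hence $\zeta_k=e+o(1)$ and $\zeta_\ell=-e+o(1)$, and so $h(z_0)=h'(z_0)+o(\sigma)$. As $h(z_0)+h'(z_0)\ge M$, both gaps are at least $M/2-o(\sigma)$.
\end{proof}

A \emph{short-step attack} is a run, started at $x_0$, of one of three methods: the iteration \eqref{eq:cw}, Euclidean projected gradient descent as described after Definition~\ref{def:attack}, or the iterated sign method \cite{KGB} without clipping. The loss may be the margin or the negative cross-entropy. We require each step along the gradient of the loss, or along its sign, to have Euclidean length at most $c_0\sqrt{\log N/n}$. A run of \eqref{eq:cw} is \emph{tuned} if $\alpha$ and $\lambda$ are constant and
\[
\lambda\ge C_0\sqrt{\log N}/n,\qquad0<\alpha\lambda\le c_1\sqrt{\log N}/n .
\]
We now combine the preceding results into the main theorem.

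\begin{theorem}\label{thm:main}
There are $c_0,c_1,C_0>0$, depending only on $C$ and $K$, with the following properties. Let the prototypes be separated, and let $S_{k\ell}$ be the sector of $z_0$. With high probability the tropical network assigns $x_0$ to class $y$, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The distance from $x_0$ to the nearest adversarial input is
\[
(2+o(1))\,D\sqrt{\frac{\log N}{r}},
\]
and the two-feature attack attains it up to a factor $1+o(1)$.
\item The linear last layer with logits $2\ip{w_c}{z}-\|w_c\|^2$ predicts $y$ on the whole ball of radius $c_0\min\{1,\sqrt{N/n}\}$ around $x_0$.
\item If $S_{k\ell}$ is safe, then no short-step attack succeeds.
\item Suppose that $c_*$ is the runner-up. If $H_{c_*}(k,\ell)>0$, then no short-step attack on the margin succeeds, and in particular no tuned run does. Otherwise every tuned run succeeds.
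\end{enumerate}
Moreover, with $\psi=\angle(U,V_{c_*})$,
\begin{equation}\label{eq:law}
\PP\big(H_{c_*}(k,\ell)>0\big)=\Phi\big(2\sqrt{\log N}\,\cot\psi\big)+o(1).
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:shape}, and Lemma~\ref{lem:inc} with $\rho$ a large multiple of $\sqrt{\log N/n}$. Then $\mu=o(1)$, and the prediction at $x_0$ is $y$.

(a) By Theorem~\ref{thm:attack}, $x^*$ is adversarial. Incoherence and Lemma~\ref{lem:shape}(c) give $\|x^*-x_0\|=(1+o(1))M/\sqrt{2r}$, which is the stated distance.

Conversely, let $x$ be adversarial with $\|x-x_0\|\le M/\sqrt r$, and put $\Delta=Z(x)-z_0$. By \eqref{eq:mvt} and incoherence, the average of $\Delta$ over any $m$ indices has absolute value at most $\sqrt{1/m+\mu}\,M$. By Lemma~\ref{lem:shape}(a), we may choose these indices so that $u^c_i$ is within $\eps\sigma$ of the maximum of $u^c$, or of its minimum. Since $m$ and $\eps$ are arbitrary,
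\[
d_c(Z(x))\ge d_c(z_0)-o(\sigma)\quad\text{for all }c .
\]
Let $Z(x)\in S_{ij}$ and $d_c(Z(x))\le d_y(Z(x))$ with $c\neq y$. Then $H_c(i,j)\le0$ by Lemma~\ref{lem:height}, and
\[
\Delta_i-\Delta_j=d_y(Z(x))-(u_i-u_j)\ge F_{cij}(z_0)-o(\sigma)\ge M-o(\sigma).
\]
Now \eqref{eq:lip} gives $\|x-x_0\|\ge(1-o(1))M/\sqrt{2r}$.

(b) This layer selects the weight nearest in the Euclidean norm. With high probability $\|z_0-w_c\|=(1+o(1))\sqrt N\|U_c\|$ for all $c$, so $y$ wins by $\Omega(\sqrt N)$. The map $Z$ is $O(\sqrt N+\sqrt n)$-Lipschitz, which gives the claim.

(c) and (d) Each vector $\xi_t$ in Definition~\ref{def:attack} has at most $2K$ nonzero entries. By Lemma~\ref{lem:inc}, a short-step attack is therefore a gradient attack with accuracy $o(1)$ and cost $O(n^{-1/2})$. Since $|\xi_t(i)|\le\|g_i\|\|q_t\|+\mu\|\xi_t\|_1$, we have $\|\xi_t\|_\infty=O(\sqrt n\|q_t\|)$. This is at most $\theta R/10$ when $c_0$ is small. For small $c_1$ and large $C_0$, a tuned run has short steps and meets the conditions of Theorem~\ref{thm:trap}(c). Both claims now follow from Theorem~\ref{thm:trap}.

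It remains to prove \eqref{eq:law}. The pair $(k,\ell)$ is determined by $W\widehat U$, which is independent of the components of the rows orthogonal to $U$. Hence
\begin{equation}\label{eq:cond}
W_k-W_\ell=\|W\widehat U\|_\tr\,\widehat U+\sqrt2\,G^\perp,
\end{equation}
where $G^\perp$ is standard Gaussian on $U^\perp$ and independent of $W\widehat U$. Pairing with $V_{c_*}$ gives
\[
\PP\big(H_{c_*}(k,\ell)>0\big)=\E\,\Phi\big(\|W\widehat U\|_\tr\cot\psi/\sqrt2\big).
\]
With high probability $\|W\widehat U\|_\tr=(2+o(1))\sqrt{2\log N}$. Finally, $\sup_t|\Phi((1+\eps)t)-\Phi(t)|\to0$ as $\eps\to0$.
\end{proof}

Thus, outside an angular window of order $1/\sqrt{\log N}$, the attack fails exactly when $\ip{\varphi(x_0)-p_y}{p_y-p_{c_*}}>0$. These are the inputs that lie beyond their own prototype as seen from the runner-up. By (a), their nearest adversarial examples are at the same order of distance as those of all other inputs.

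\begin{corollary}\label{cor:half}
Let $x_0\sim\mathcal N(m_y,\varsigma^2I/n)$ be independent of $W$, with $\varsigma\le C$, and let $p_y=\E\varphi(x_0)$. Suppose that $\varphi$ is $C$-regular at $x_0$ with probability $1-o(1)$, that $\E\|U\|^2\ge1/C$, and that $1/C\le\|V_c\|\le C$ for all $c\ne y$. Probabilities below are over both $x_0$ and $W$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If one of the norms $\|V_c\|$, $c\neq y$, is smaller than the others by $1/C$, then a tuned run succeeds with probability $1/2+o(1)$. With probability $1/2-o(1)$, all short-step attacks on the margin fail.
\item In any case, all short-step attacks fail with probability at least $\omega_y-o(1)$, where
\[
\omega_y=\PP\big(\ip G{p_y}>\ip G{p_c}\text{ for all }c\ne y\big)
\]
for a standard Gaussian vector $G$. For distinct prototypes, $\omega_1,\dots,\omega_K$ have average $1/K$.
\end{enumerate}
\end{corollary}
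\begin{proof}
The map $\varphi$ is $O(1)$-Lipschitz. By Poincar\'e's inequality, $\E\|U\|^2=O(1)$, and both $\|U\|$ and $\ip U{V_c}$ have variance $O(1/n)$. The latter has mean zero. Since $\log N=o(n)$, it follows that with probability $1-o(1)$ we have $\|U\|=\Theta(1)$ and $\ip U{V_c}=o(1/\sigma)$ for all $c$. Then $\|U_c\|^2=\|U\|^2+\|V_c\|^2+o(1)$. After enlarging $C$, the prototypes are therefore separated, and in case (a) there is a runner-up.

Condition on such an $x_0$. Part (a) follows from Theorem~\ref{thm:main}(d) and \eqref{eq:law}. For (b), equation \eqref{eq:cond} shows that the heights $H_c(k,\ell)$ are jointly distributed as $\sqrt2\ip G{V_c}$, up to errors that tend to zero in probability. Since $\|V_c\|\ge1/C$, the sector is safe with probability $\omega_y+o(1)$, and Theorem~\ref{thm:main}(c) applies. Finally, almost surely exactly one class maximizes $\ip G{p_c}$.
\end{proof}

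\begin{thebibliography}{99}
\bibitem{ACW} A. Athalye, N. Carlini and D. Wagner. Obfuscated gradients give a false sense of security: circumventing defenses to adversarial examples. \emph{ICML}, 2018.
\bibitem{BBC} P. L. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. \emph{NeurIPS}, 2021.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BCGT} S. Bubeck, Y. Cherapanamjeri, G. Gidel and R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. \emph{NeurIPS}, 2021.
\bibitem{CW} N. Carlini and D. Wagner. Towards evaluating the robustness of neural networks. \emph{IEEE Symposium on Security and Privacy}, 2017.
\bibitem{ChoSaul} Y. Cho and L. K. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{CJS} F. Criado, M. Joswig and F. Santos. Tropical bisectors and Voronoi diagrams. \emph{Found. Comput. Math.} 22, 2022.
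\bibitem{DM} A. Daniely and I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.
\bibitem{DS} A. Daniely and H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. \emph{NeurIPS}, 2020.
\bibitem{Fisher} L. Fisher. Limiting sets and convex hulls of samples from product measures. \emph{Ann. Math. Statist.} 40, 1969.
\bibitem{Goodfellow} I. Goodfellow. Gradient masking causes CLEVER to overestimate adversarial perturbation size. arXiv:1804.07870, 2018.
\bibitem{GLSSY} G. Grindstaff, J. Lindberg, D. Schkoda, M.-S. Sorea and R. Yoshida. Tropical bisectors and Carlini-Wagner attacks. arXiv:2503.22653, 2025.
\bibitem{KGB} A. Kurakin, I. Goodfellow and S. Bengio. Adversarial examples in the physical world. arXiv:1607.02533, 2016.
\bibitem{Madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
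\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{MW} A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.
\bibitem{Papernot} N. Papernot, P. McDaniel, I. Goodfellow, S. Jha, Z. B. Celik and A. Swami. Practical black-box attacks against machine learning. \emph{AsiaCCS}, 2017.
\bibitem{Pasque} K. Pasque, C. Teska, R. Yoshida, K. Miura and J. Huang. Tropical decision boundaries for neural networks are robust against adversarial attacks. arXiv:2402.00576, 2024.
\bibitem{Snell} J. Snell, K. Swersky and R. Zemel. Prototypical networks for few-shot learning. \emph{NeurIPS}, 2017.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{VH} V. Vor\'a\v{c}ek and M. Hein. Provably adversarially robust nearest prototype classifiers. \emph{ICML}, 2022.
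\end{thebibliography}

\section{Appendix}
\subsection{Networks considered}
We check that the hypotheses of Section~5 hold for the standard random network. Fix the depth $L$. Let all layers have width $n$, no biases, and independent $\mathcal N(0,2/n)$ weights.

\begin{lemma}
If $\|x_0\|=\Theta(1)$ and $x_0$ is independent of the weights, then $\varphi$ is $C$-regular at $x_0$ with probability $1-o(1)$, for a constant $C$.
\end{lemma}
\begin{proof}
With probability $1-o(1)$ all $\|A_\nu\|\le3$, which gives (R1).

Condition on the layers before $\nu$, and suppose that the input to layer $\nu$ is nonzero. Negating a row of $A_\nu$ switches its neuron and preserves the square of its inner product with any fixed vector $q$. Hence $\|D_\nu A_\nu q\|^2$ is distributed as $\|q\|^2\frac2n\sum_{j=1}^nB_jG_j^2$, with independent fair bits $B_j$ and standard Gaussians $G_j$. The factor multiplying $\|q\|^2$ has mean $1$ and variance $5/n$. If the input to the layer is zero, then so is every propagated vector. Therefore, for each unit vector $q$,
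\[
\E\|Jq\|^2=1,\qquad\E\|Jq\|^4=(1+5/n)^L .
\]
Averaging over a basis shows that $r/n\to1$ in probability, which gives (R3).

Taking $q=\widehat x_0$ shows that the output of each layer has norm $(1+o(1))\|x_0\|$ in probability. Given the previous layer, the preactivations are thus independent centered Gaussians of variance $\Theta(1/n)$. By \cite{Massart}, their empirical distribution function is uniformly within $n^{-1/4}$ of the true one with probability at least $1-2e^{-2\sqrt n}$. This gives (R2).
\end{proof}

\subsection{Gaussian clusters}
Let class $c$ have law $\mathcal N(m_c,\varsigma^2I/n)$, where $\varsigma>0$ is fixed and the $m_c$ are distinct unit vectors with fixed inner products. Let $p_c$ be the mean of $\varphi$ over class $c$. For standard Gaussians $G,G'$ of correlation $t$, we have \cite{ChoSaul}
\[
2\,\E\big[\operatorname{ReLU}(G)\operatorname{ReLU}(G')\big]=\chi(t):=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.
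\]
The function $\chi$ is strictly increasing on $[-1,1]$, and $\chi(1)=1$. Let $\chi_L$ be its $L$-fold iterate and put $b=1+\varsigma^2$.

Take independent inputs $x,x'$ from classes $c,c'$. The law of large numbers, applied layer by layer, gives
\[
\|\varphi(x)\|^2\to b,\qquad\ip{\varphi(x)}{\varphi(x')}\to b\,\chi_L\big(\ip{m_c}{m_{c'}}/b\big)
\]
in probability. The fourth moment computed above is bounded, so both limits also hold in $L^1$. Taking expectations over the inputs, we obtain, in probability over the hidden weights,
\[
\E\|U\|^2\to b\big(1-\chi_L(1/b)\big),\qquad\|V_c\|^2\to2b\big(\chi_L(1/b)-\chi_L(\ip{m_y}{m_c}/b)\big).
\]
These limits are positive, and the second increases strictly with $\|m_y-m_c\|$. Hence Corollary~\ref{cor:half}(b) applies at every fixed depth, and so does part (a) whenever $m_y$ has a unique nearest neighbor among the other means.

\end{document}
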